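# No-Gap Conditions for a Weak Minimum in Problems Linear in the Control with a Degenerate Goh–Legendre Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a smooth singular extremal of a smooth control-affine problem with vector control, endpoint constraints and no control constraints. Its Goh–Legendre matrix $R(t)$ is only positive semidefinite and may change rank. We prove that a weak minimum forces two conditions. First, certain Lie brackets of length four are dominated by $\sqrt R$. Second, the second variation stays nonnegative when the brackets of the control fields are adjoined as new controls, with a penalty determined by $R$. If nonnegativity is replaced by positivity with respect to a quadratic order finer than the classical one, the conditions become equivalent to growth of that order. The necessity assertions assume a unique Lagrange multiplier, and an example shows that this assumption cannot be omitted. We also assume that $\sqrt R$ is Lipschitz continuous, which is a restriction only at the two ends of the time interval. For commuting control fields we give a version free of this restriction.

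**Keywords.** Degenerate Legendre condition; Goh transformation; Lie brackets; No-gap conditions; Quadratic order; Singular extremal.

**2020 Mathematics Subject Classification.** 49K15, 49K27.

## 1. The Problem and the Main Result

We deal with the following Problem A on a fixed interval $[0,T]$:

$$\varphi_0(x(0),x(T))\to\min,\qquad \varphi_i(x(0),x(T))\le 0\ \ (i=1,\dots,d),\qquad \eta(x(0),x(T))=0, \tag{1.1}$$

$$\dot x=f(t,x)+F(t,x)u,\qquad x\in AC^n[0,T],\quad u\in L_\infty^r[0,T]. \tag{1.2}$$

A *process* is a pair $w=(x,u)$ satisfying (1.2). We identify it with $(x(0),u)$ and use the norm $\|w\|=|x(0)|+\|u\|_\infty$. A *weak minimum* is a local minimum in this norm.

Fix an admissible process $\hat w=(\hat x,\hat u)$. **The data of the problem and the control $\hat u$ are assumed to be of class $C^\infty$.** After dropping inactive constraints and shifting the cost, all $\varphi_i$ vanish at $\hat w$. The violation function is $\sigma(w)=\sum_{i\ge0}\varphi_i^++|\eta|$.

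Put $l=\sum\alpha_i\varphi_i+\beta\eta$ and $H=\psi(f+Fu)$. Let $\Lambda$ be the set of all $\lambda=(\alpha,\beta)$ with $\alpha\ge0$, $|\alpha|+|\beta|=1$, for which some $\psi$ satisfies, along $\hat w$,

$$\dot\psi=-H_x,\qquad \psi(0)=l_{x_0},\qquad \psi(T)=-l_{x_T},\qquad \psi F=0 .$$

In the space of $(t,x)$ introduce the vector fields

$$Y=\partial_t+\big(f+F\hat u(t)\big)\partial_x,\qquad X_a=(Fa)\,\partial_x\quad(a\in\mathbb R^r).$$

We write $[V,W]=W'V-V'W$ and $\mathrm{ad}_aV=[X_a,V]$. For a field $V$ without $t$-component we put $\langle V\rangle=\psi(t)V(t,\hat x(t))$. Define the symmetric *Goh–Legendre matrix* $R(t)$ by $(Ra,a)=-\langle \mathrm{ad}_a^2Y\rangle$. If $\Lambda$ is a singleton, a weak minimum implies the *Goh conditions* ([3]; [1, Theorems 1.2 and 2.1]):

$$\langle[X_a,X_b]\rangle=0\quad\text{for all }a,b,\qquad R(t)\ge0. \tag{1.3}$$

Dmitruk [1, 2] obtained no-gap conditions, in the sense of [4], of the order

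$$|\bar x(0)|^2+|y(T)|^2+\int_0^T|y|^2dt,\qquad \dot y=\bar u,\quad y(0)=0. \tag{1.4}$$

For a single multiplier, his sufficient condition forces $R(t)>0$ for all $t$. The same requirement is made in [5, 6, 7]. The finer orders of [1, Section 7] admit a degeneracy caused by a common matrix factor at the control.

Much less is known for other degeneracies. There are higher order necessary conditions on arcs where $R$ degenerates identically [8, 9], and studies of degenerate quadratic functionals, e.g. [10]. An isolated zero of $R$ is treated in [11] for length minimality in a class of three-dimensional structures, the curve being assumed $C^1$-isolated. Related small-time estimates at an equilibrium occur in controllability theory [12, 13, 14]. We know of no pair of no-gap conditions that covers a general matrix $R(t)\ge0$, even one that vanishes at a single point. The aim of this paper is to give such a pair.

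Fix $\lambda\in\Lambda$ satisfying (1.3) and put $N(t)=\sqrt{R(t)}$. We use the assumption

**(L)** $N$ is Lipschitz continuous on $[0,T]$.

Inside $(0,T)$ the matrix $N$ is always locally Lipschitz (see Appendix), so (L) concerns only the endpoints. It holds at an endpoint if $R$ has constant rank near it, or if the extremal continues smoothly past it with $R\ge0$.

**The extended problem.** Let $so(r)$ be the space of skew-symmetric matrices. Matrices carry the Euclidean (Frobenius) norm, and $a\wedge b=ab^*-ba^*$. Define fields $Z_v$, linear in $v\in so(r)$, by

$$Z_{a\wedge b}=\tfrac12[X_a,X_b].$$

Replace (1.2) by the system $\dot x=f+Fu+Z_v(t,x)$ with an additional control $v\in L_\infty$. By (1.3), the process $(\hat x,\hat u,0)$ is stationary with the same $\lambda$. Its critical cone $\widetilde K$ consists of the triples $(\bar x,\bar u,\bar v)$ such that

$$\dot{\bar x}=A\bar x+F\bar u+Z_{\bar v},\qquad \varphi_i'\,(\bar x(0),\bar x(T))\le0\ \ (i\ge0),\qquad \eta'\,(\bar x(0),\bar x(T))=0,$$

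where $A=(f+F\hat u)_x$. Its second variation is

$$\widetilde\Omega=l''\,(\bar x(0),\bar x(T))^2-\int_0^T\Big((H_{xx}\bar x,\bar x)+2\psi\,(X_{\bar u}+Z_{\bar v})_x\,\bar x\Big)dt .$$

All coefficients are taken along $\hat w$. For $\bar v=0$ we recover the critical cone $K$ and the second variation $\Omega$ of Problem A.

**The order.** Put $D(t)v=\big(Z_v,\ \psi\,(Z_v)_x\big)\in\mathbb R^{2n}$. For a triple $(\bar x,\bar u,\bar v)$ introduce additional state variables

$$\dot y=\bar u,\qquad \dot p=y,\qquad \dot z=D(t)\bar v,\qquad y(0)=p(0)=0,\quad z(0)=0,$$

and set

$$\gamma_0=|\bar x(0)|^2+|y(T)|^2+|p(T)|^2+|z(T)|^2+\int_0^T\big(|p|^2+|z|^2\big)dt,\qquad \gamma=\gamma_0+\int_0^T(Ry,y)\,dt. \tag{1.5}$$

For a process $w$ we define $\gamma_0(w)$ and $\gamma(w)$ by taking $\bar x(0)=x(0)-\hat x(0)$, $\bar u=u-\hat u$ and $\bar v=y\wedge\dot y$. Then $\gamma(w)>0$ for $w\ne\hat w$. Near $\hat w$ the order $\gamma(w)$ is bounded by a multiple of (1.4), and the two are equivalent if $R>0$.

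Our conditions are the pointwise inequality

$$\big|\langle \mathrm{ad}_a^3(Y+X_b)\rangle\big|\le C\big(|N(t)a|+|N(t)b|\big)\qquad\text{for all } t\in[0,T],\ \ |a|,|b|\le1, \tag{1.6}$$

and the quadratic inequality

$$\widetilde\Omega+\kappa\int_0^T|N\bar v|^2dt\ \ge\ c\,\gamma\qquad\text{on }\widetilde K. \tag{1.7}$$

**Theorem 1.1.** *Let $\lambda\in\Lambda$ satisfy (1.3) and (L).*

*a) If $\Lambda=\{\lambda\}$ and $\hat w$ is a weak minimum, then (1.6) holds with some $C$, and (1.7) holds with $c=0$ and some $\kappa\ge0$.*

*b) If (1.6) and (1.7) hold with some $C$, $\kappa\ge0$ and $c>0$, then there is $c'>0$ such that*

$$\sigma(w)\ge c'\gamma(w)\quad\text{for all processes } w \text{ near }\hat w. \tag{1.8}$$

*In particular, $\hat w$ is a strict weak minimum.*

*c) If $\Lambda=\{\lambda\}$, then, conversely, (1.8) implies the hypotheses of b).*

The penalty in (1.7) has a simple origin. A fast oscillation of the control with amplitude $\varepsilon$ imitates the field $Z_v$ if $|y|\sim|v|/\varepsilon$, and this costs $(Ry,y)\sim\varepsilon^{-2}|Nv|^2$.

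If $R>0$, then (1.6) is automatic, a large $\kappa$ absorbs all terms with $\bar v$, and b) is Dmitruk's sufficient condition for one multiplier. If $R\equiv0$, the penalty disappears and the brackets become free controls. The theorem then gives no-gap conditions for singular extremals of second order with vector control. Mixed and variable orders are covered as well.

In the examples the time interval is $[-1,1]$, the reference process is zero, integral costs are written as additional state variables, and $\lambda$ is rescaled so that $\alpha_0=1$.

**Example 1** (in the spirit of Scheeffer [18]). Let $r=1$, $\dot y=u$, $\dot p=y$, $y(\pm1)=p(\pm1)=0$, and minimize

$$\int_{-1}^1\big(t^{2m}y^2+p^2+t^ky^3\big)dt,$$

where $m\ge1$ and $k\ge0$ are integers. Here $R=2t^{2m}$ and (1.7) holds with $c=1$. Condition (1.6) reads $|t|^k\le C|t|^m$. So zero is a weak minimum if and only if $k\ge m$.

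**Example 2.** Let $r=2$, $\dot y=u$, $\dot p=y$, $\dot z=y_1u_2-y_2u_1$, with zero initial values, and minimize

$$J=|y(1)|^2+|p(1)|^2-\mu z(1)^2+\int_{-1}^1\big(t^2|y|^2+|p|^2+z^2\big)dt .$$

The ordinary second variation is positive and independent of $\mu$, and the third variation vanishes. We have $R=2t^2I$, and the left side of (1.6) is zero. In the extended problem $\dot z$ is a free control and $\widetilde\Omega=2J$. Thus (1.7) is a question about the form

$$\int_{-1}^1(z^2+2\kappa t^2\dot z^2)\,dt-\mu z(1)^2,\qquad z(-1)=0 .$$

For every $s>0$,

$$z(1)^2=\int_0^1(tz^2)^\bullet dt\le(1+s)\int_0^1z^2dt+s^{-1}\int_0^1t^2\dot z^2dt.$$

Hence (1.7) holds with some $\kappa$ and $c>0$ if $\mu<1$. If $\mu\ge1$, take $z=(t^+)^s$. The form equals $(1+2\kappa s^2)/(1+2s)-\mu$, which is negative for small $s$. It remains negative if $z$ is made linear on a short interval $[0,\delta]$.

So zero is a weak minimum if and only if $\mu<1$. The obstruction comes from the single point $t=0$: if $t^2$ is replaced by any smooth positive function, there is a weak minimum for every $\mu$.

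Several tools in the proof are known. Changes of variables by the flows of the control fields are classical, see e.g. [15], and so is the imitation of brackets by fast oscillations, see e.g. [16]. The use of interpolation against higher order terms, and the role of $\mathrm{ad}_a^3Y$ at an equilibrium, come from [12, 13]. The asymmetric estimate of the second variation, combined with Hoffman's lemma, comes from [1]. The main new step is Proposition 3.3, which controls the remainder uniformly across changes of rank.

## 2. A Nonlinear Goh Transformation

From now on $\lambda\in\Lambda$ satisfies (1.3). Assumption (L) is not used in this section. Integrals without limits are taken over $[0,T]$. Unless a variation has been fixed, the constants in $C$ and $O(\cdot)$ depend only on the problem, on $\hat w$ and $\lambda$, and on the constants in the hypotheses.

### 2.1. Passage to new variables

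Let $w$ be a process close to $\hat w$, and let $\dot y=u-\hat u$, $y(0)=0$. Denote by $e^X$ the time-one flow of $X$ and by $(e^X)^*$ the pull-back of fields, so that $\frac d{ds}(e^{sX})^*V=(e^{sX})^*[X,V]$. Define $\xi(t)$ by

$$(t,x(t))=e^{X_{y(t)}}\big(t,\hat x(t)+\xi(t)\big).$$

The curve $(t,x)$ has velocity $Y+X_{\dot y}$. By variation of constants, the curve $(t,\hat x+\xi)$ has velocity

$$(e^{X_y})^*(Y+X_{\dot y})-\int_0^1(e^{sX_y})^*X_{\dot y}\,ds=(e^{X_y})^*Y+2\int_0^1s\,(e^{sX_y})^*Z_v\,ds,\qquad v=y\wedge\dot y. \tag{2.1}$$

The equality is an integration by parts in $s$. Put $q=(y,v)\in\mathbb V:=\mathbb R^r\times so(r)$. The right side of (2.1) equals

$$Y+\mathrm{ad}_yY+\tfrac12\mathrm{ad}_y^2Y+\tfrac16\mathrm{ad}_y^3Y+Z_v+\tfrac23\mathrm{ad}_yZ_v+\tfrac14\mathrm{ad}_y^2Z_v+O(|q|^4).$$

Thus, with a smooth function $g$,

$$\dot\xi=g(t,\xi,q)=A\xi+Bq+O(|\xi|^2+|q|^2),\qquad B(t)q=(\mathrm{ad}_yY+Z_v)(t,\hat x(t)). \tag{2.2}$$

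We have $\psi B=0$. Indeed, $\langle[Y,X_a]\rangle=\frac d{dt}\langle X_a\rangle=0$, and $\langle Z_v\rangle=0$ by (1.3).

The functions $\varphi_i,\eta,l$ are now smooth functions of $e=(\xi(0),\xi(T),h)$, where $h=y(T)$. The linear part of $l$ is $\psi(0)\xi(0)-\psi(T)\xi(T)=-\int\psi(g-A\xi)\,dt$. Hence

$$2l(w)=\ell(e)+\int G(t,\xi,q)\,dt,\qquad G=-2\psi(g-A\xi), \tag{2.3}$$

where $\ell$ and $G(t,\cdot,\cdot)$ vanish at the origin together with their first derivatives. Introduce

$$(P\xi,q)=-\psi\,(\mathrm{ad}_yY+Z_v)_x\,\xi,\qquad E(a,v)=-\langle\mathrm{ad}_aZ_v\rangle,$$

$$\Gamma_3(a)=-\langle\mathrm{ad}_a^3Y\rangle,\qquad \Gamma_4(a,b)=-\langle\mathrm{ad}_a^3X_b\rangle .$$

For $v=y\wedge\dot y$, Taylor's formula gives

$$\begin{aligned}G={}&-(H_{xx}\xi,\xi)+2(P\xi,q)+(Ry,y)+\tfrac43E(y,v)+\tfrac13\Gamma_3(y)+\tfrac14\Gamma_4(y,\dot y)\\&+O\big(|\xi|^3+|\xi|^2|q|+|\xi||q|^2+|q|^4\big).\end{aligned} \tag{2.4}$$

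We also write $E(a,b,c)=E(a,b\wedge c)$. By skew-symmetry and the Jacobi identity,

$$E(a,b,c)=-E(a,c,b),\qquad E(a,b,c)-E(c,b,a)=E(b,a,c). \tag{2.5}$$

### 2.2. The second variation in the new variables

Let $\mathcal H=\mathbb R^n\times\mathbb R^r\times L_2([0,T],\mathbb V)$, with elements $\omega=(\xi_0,h,q)$, $q=(y,v)$. Here $h,y,v$ are independent. To $\omega$ we associate the solution of

$$\dot{\bar\xi}=A\bar\xi+Bq,\qquad\bar\xi(0)=\xi_0,$$

and the vector $\bar e(\omega)=(\xi_0,\bar\xi(T),h)$. Let $\mathcal K\subset\mathcal H$ be the cone $\varphi_i'\bar e\le0$ $(i\ge0)$, $\eta'\bar e=0$. Denoting by $\ell_2$ the quadratic part of $\ell$, put

$$\mathcal Q(\omega)=\ell_2(\bar e)+\int\Big(-(H_{xx}\bar\xi,\bar\xi)+2(P\bar\xi,q)+(Ry,y)\Big)dt,$$

$$\Omega_\kappa(\omega)=\mathcal Q(\omega)+\int\big(2E(y,v)+\kappa|Nv|^2\big)dt .$$

For a function $k(t)$ let $\|k\|_*^2=\big|\int_0^Tk\big|^2+\int_0^T\big|\int_0^tk\big|^2dt$. The orders (1.5) become

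$$\gamma_0(\omega)=|\xi_0|^2+|h|^2+\|y\|_*^2+\|Dv\|_*^2,\qquad\gamma(\omega)=\gamma_0(\omega)+\|Ny\|_2^2 .$$

Their square roots are continuous seminorms on $\mathcal H$.

**Lemma 2.1.** *Condition (1.7) is equivalent to $\Omega_\kappa\ge c\gamma$ on $\mathcal K$.*

*Proof.* The substitution $\bar x=\bar\xi+Fy$, $\dot y=\bar u$, $y(0)=0$, $h=y(T)$, $v=\bar v$ maps $\widetilde K$ onto a dense subset of $\mathcal K$ (see Appendix). It remains to check that it turns $\widetilde\Omega$ into $\mathcal Q+2\int E(y,\bar v)\,dt$.

Consider the process of the extended system with initial value $\hat x(0)+s\bar x(0)$ and controls $\hat u+s\bar u$, $s\bar v$. By stationarity, $2l=s^2\widetilde\Omega+o(s^2)$ on it. Now apply the change of variables of Section 2.1. The velocity (2.1) acquires the extra term

$$(e^{sX_y})^*Z_{s\bar v}=sZ_{\bar v}+s^2\mathrm{ad}_yZ_{\bar v}+O(s^3).$$

It adds $2s^2\big((P\bar\xi,(0,\bar v))+E(y,\bar v)\big)+O(s^3)$ to $G$. The variable $v=s^2y\wedge\dot y$ contributes only $O(s^3)$. Comparing the coefficients of $s^2$ proves the claim. □

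Integration by parts gives

$$\Big|\int(k,\theta)\,dt\Big|\le C\|k\|_*\|\theta\|_{H^1}, \tag{2.6}$$

and shows that multiplication by a smooth matrix is bounded in $\|\cdot\|_*$. The variable $v$ enters $Bq$ and $P^*q$ only through the components of $Dv$. Therefore

$$\|Bq\|_*+\|P^*q\|_*+\|\bar\xi\|_2+|\bar e|\le C\sqrt{\gamma_0(\omega)}. \tag{2.7}$$

Let $\mathcal Q(\cdot,\cdot)$ be the symmetric bilinear form of $\mathcal Q$, and let $S=PB-B^*P^*$, a skew-symmetric operator on $\mathbb V$.

**Lemma 2.2.** *a) $|\mathcal Q(\omega,\omega')|\le C\sqrt{\gamma(\omega)}\,\|\omega'\|$.*

*b) Let $\omega'=(0,0,\dot\Phi)$, where $\Phi(0)=0$ and $\dot\Phi=(y',v')\in L_2$. Then*

$$\mathcal Q(\omega,\omega')=\int\big((Ry,y')+(S\Phi,q)\big)dt+O\big(\sqrt{\gamma_0(\omega)}\,\|\dot\Phi\|_*\big).$$

*Proof.* Assertion a) follows from (2.6), (2.7) and $\|\bar\xi'\|_{H^1}\le C\|\omega'\|$. In b) we have

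$$\bar\xi'=B\Phi+\theta,\qquad\dot\theta=A\theta+(AB-\dot B)\Phi,\quad\theta(0)=0, \tag{2.8}$$

so $\|\theta\|_{H^1}\le C\|\dot\Phi\|_*$. Up to the allowed error, $\int(P\bar\xi',q)\,dt$ therefore equals $\int(PB\Phi,q)\,dt$. Likewise, after integration by parts, $\int(P\bar\xi,\dot\Phi)\,dt$ equals $-\int(PBq,\Phi)\,dt$. The terms with $\ell_2$ and $H_{xx}$ are covered by (2.7). □

### 2.3. Expansion of the Lagrange function

**Lemma 2.3.** *Let $w$ be a process with $\varepsilon=\|w-\hat w\|$ small. Put $\omega=(\xi(0),y(T),y,y\wedge\dot y)$ and $\gamma_0=\gamma_0(w)=\gamma_0(\omega)$. Then*

$$\|y\|_4^2+|h|^2+|e-\bar e(\omega)|\le C\varepsilon\sqrt{\gamma_0}, \tag{2.9}$$

$$2l(w)=\mathcal Q(\omega)+\int\Big(\tfrac43E(y,y,\dot y)+\tfrac13\Gamma_3(y)+\tfrac14\Gamma_4(y,\dot y)\Big)dt+O(\varepsilon\gamma_0). \tag{2.10}$$

*Proof.* We have $|h|\le T\varepsilon$ and $\dot p=y$. Hence

$$\int|y|^4dt=|h|^2(h,p(T))-\int\big(p,(|y|^2y)^\bullet\big)dt\le T^2\varepsilon^2\gamma_0+3\varepsilon\sqrt{\gamma_0}\,\|y\|_4^2 .$$

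This bounds the first two terms in (2.9).

Next, $|q|\le C|y|$ and $\|\xi\|_\infty\le C\varepsilon$. By (2.2), the difference $\theta=\xi-\bar\xi$ satisfies $\dot\theta=A\theta+O(\varepsilon|\xi|+|y|^2)$, $\theta(0)=0$. So $\|\theta\|_{H^1}\le C\varepsilon(\sqrt{\gamma_0}+\|\theta\|_2)$, and for small $\varepsilon$ we get $\|\theta\|_{H^1}\le C\varepsilon\sqrt{\gamma_0}$. This completes (2.9) and gives $\|\xi\|_2+|e|\le C\sqrt{\gamma_0}$.

It follows that $\ell(e)-\ell_2(e)$ and the integral of the remainder in (2.4) are $O(\varepsilon\gamma_0)$. By (2.6) and (2.7), replacing $\xi$ by $\bar\xi$ in the quadratic terms causes an error of the same size. □

## 3. Estimates of the Higher Order Terms

In this section (L) is assumed. For $q=(y,v)$ we write $Nq=(Ny,Nv)$.

### 3.1. Two pointwise consequences of the quadratic condition

**Lemma 3.1.** *If $\Omega_\kappa\ge0$ on $\mathcal K$, then for all $t$*

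$$|E(a,v)|\le C|Na|\,|Nv|, \tag{3.1}$$

$$|(Sq,q')|\le C\big(|Nq|\,|q'|+|q|\,|Nq'|\big). \tag{3.2}$$

The brackets in (3.1) are also compared with $R$ in Dmitruk's conditions for a Pontryagin minimum [17].

*Proof.* Let $\omega_k=(0,0,q_k)$ with $q_k=\chi(t)\sin(kt)\,(a,v)$, where $\chi$ is continuous. Then $\bar\xi_k\to0$ uniformly, and $\operatorname{dist}(\omega_k,\mathcal K)\to0$ by Hoffman's lemma. In the limit,

$$\int\chi^2\big(|Na|^2+2E(a,v)+\kappa|Nv|^2\big)dt\ge0 .$$

So the expression in parentheses is nonnegative for all $t,a,v$, which yields (3.1).

Now let $\omega=(0,0,\dot\Phi)$ with $\Phi(0)=\Phi(T)=0$. By (2.7) and Hoffman's lemma, $\omega+\omega'\in\mathcal K$ for some $\omega'$ with $\|\omega'\|\le C\|\Phi\|_2$. Lemma 2.2 and (3.1) give

$$0\le\Omega_\kappa(\omega+\omega')\le\int(S\Phi,\dot\Phi)\,dt+C\big(\|N\dot\Phi\|_2^2+\|\Phi\|_2^2\big).$$

Fix $t_*$ and unit vectors $q,q'$, and put $\rho=|N(t_*)q|+|N(t_*)q'|$. Take an interval $[t_1,t_1+\delta]\subset[0,T]$ containing $t_*$. Let $\Phi=\phi_1(\tau)q\pm\phi_2(\tau)q'$, where $\tau=(t-t_1)/\delta$ and $\phi_1,\phi_2\in C_0^\infty(0,1)$ are fixed functions with $\int_0^1\phi_1\phi_2'\ne0$. We obtain

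$$|(S(t_*)q,q')|\le C\big(\delta+(\rho+\delta)^2/\delta\big).$$

Take $\delta=\min(\rho,T)$, or let $\delta\to0$ if $\rho=0$. □

### 3.2. A decomposition of multilinear forms

Let $M(t)$ be a positive definite symmetric operator on a Euclidean space. For an $m$-linear form $U$ put

$$(\mathcal MU)(a_1,\dots,a_m)=\sum_kU(a_1,\dots,Ma_k,\dots,a_m).$$

In an orthonormal eigenbasis of $M(t)$, with eigenvalues $\rho_i$, the operator $\mathcal M$ multiplies the component $U_{i_1\dots i_m}$ by $\rho_{i_1}+\dots+\rho_{i_m}$. So it is invertible. It also commutes with permutations of the arguments. Eigenbases will be used only at a fixed $t$ and are never differentiated.

**Lemma 3.2.** *Let $M(t)$ and an $m$-linear form $\Theta(t)$ be Lipschitz continuous, and let $|\Theta(a_1,\dots,a_m)|\le C_1\sum_k|Ma_k|$ for unit vectors $a_k$. Put*

$$U=\mathcal M^{-1}\Theta,\qquad\Theta_k(a_1,\dots,a_m)=U(a_1,\dots,Ma_k,\dots,a_m),$$

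*so that $\Theta=\sum\Theta_k$. Then $U$, $\Theta_k$ and $\dot\Theta_k$ are bounded in terms of $C_1$, $m$, the dimension and the Lipschitz norms of $M$ and $\Theta$ only.*

*Proof.* The bound on $U$ is read off in an eigenbasis. Hence $\mathcal M\dot U=\dot\Theta-\dot{\mathcal M}U$ is bounded. Since $\rho_{i_k}\le\rho_{i_1}+\dots+\rho_{i_m}$, the form $\dot U(\dots,Ma_k,\dots)$ is bounded too. The remaining term $U(\dots,\dot Ma_k,\dots)$ of $\dot\Theta_k$ is bounded because $U$ is. □

### 3.3. The main estimate

The quantity $N(y\wedge\dot y)$ contains $N\dot y$, and the order $\gamma$ does not control it. We therefore correct $y\wedge\dot y$ by a total derivative.

**Proposition 3.3.** *Assume (1.6), (3.1) and (3.2). Let $w,\varepsilon,\omega$ be as in Lemma 2.3, and let $\gamma=\gamma(w)$. Then there is $\tilde\omega=(\xi(0),h,y,\tilde v)\in\mathcal H$ such that*

$$\sqrt{\gamma(\omega-\tilde\omega)}+\|N\tilde v\|_2\le C\varepsilon\sqrt\gamma,\qquad 2l(w)=\mathcal Q(\tilde\omega)+O(\varepsilon\gamma). \tag{3.3}$$

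*Proof.* We may assume $w\neq\hat w$. Put $M=N+\nu I$, where $\nu\in(0,1]$ is so small that $\|My\|_2\le2\sqrt\gamma$. Inequalities (1.6), (3.1), (3.2) remain true with $M$ in place of $N$. No constant below depends on $\nu$. By (2.9),

$$\int\big(\varepsilon|My|^2+|My|\,|y|^2+|y|^4\big)dt+|h|^3\le C\varepsilon\gamma. \tag{3.4}$$

Steps 1–3 show that the integral in (2.10) is $O(\varepsilon\gamma)$. Steps 4 and 5 replace $\omega$ by $\tilde\omega$.

*Step 1.* Condition (1.6) with $b=0$ gives $|\Gamma_3(y)|\le C|My|\,|y|^2$, and (3.4) applies.

*Step 2.* Let $\Theta$ be the 4-linear form, symmetric in its first three arguments, with $\Theta(a,a,a,b)=\Gamma_4(a,b)$. By (1.6) and polarization, it satisfies the hypothesis of Lemma 3.2. In the notation of that lemma,

$$\Gamma_4(y,\dot y)-\frac d{dt}\Theta_4(y,y,y,y)=3U(My,y,y,\dot y)-3U(\dot y,y,y,My)-\dot\Theta_4(y,y,y,y).$$

The right side is $O(|My||y|^2+|y|^4)$, and the boundary term is $O(|h|^4)$. So $\int\Gamma_4(y,\dot y)\,dt=O(\varepsilon\gamma)$.

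*Step 3.* Now let $U=\mathcal M^{-1}E$, with $E$ regarded as a trilinear form. Then $U$ has the symmetries (2.5). In an eigenbasis, (3.1) gives $|E_{ijk}|\le C\rho_i(\rho_j+\rho_k)$. Therefore

$$|U_{ijk}|\le C\min(\rho_i,\ \rho_j+\rho_k). \tag{3.5}$$

We claim that $\dot U$ is bounded. Fix $t$ and an eigenbasis of $M(t)$, and put $\rho=\rho_i+\rho_j+\rho_k$. In this fixed basis, (3.1) and (L) give $|E_{ijk}(t')|\le C(\rho+|t'-t|)^2$. The second derivative of $E$ is bounded. Taylor's formula with $|t'-t|=\min(\rho,T/2)$ thus yields $|\dot E_{ijk}(t)|\le C\rho$.

Also $|(\dot{\mathcal M}U)_{ijk}|\le C\rho$. To see this, use the second bound in (3.5) when $\dot M$ acts on the first argument, and the first bound otherwise. The claim now follows from $\mathcal M\dot U=\dot E-\dot{\mathcal M}U$.

Expanding $E=\mathcal MU$, we find

$$\begin{aligned}E(y,y,\dot y)-\frac d{dt}U(y,y,My)={}&U(My,y,\dot y)-U(\dot y,y,My)+U(y,My,\dot y)-U(y,\dot y,My)\\&-\dot U(y,y,My)-U(y,y,\dot My).\end{aligned}$$

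By (2.5), the first line on the right equals $3U(y,My,\dot y)$. By (3.5), this is $O(\varepsilon|My|^2)$. The second line is $O(|My||y|^2)$, and the boundary term is $O(|h|^3)$. So $\int E(y,y,\dot y)\,dt=O(\varepsilon\gamma)$. We have proved that $2l(w)=\mathcal Q(\omega)+O(\varepsilon\gamma)$.

*Step 4.* On $so(r)$ we have $\mathcal Mv=Mv+vM$. Hence $\mathcal M(a\wedge b)=Ma\wedge b+a\wedge Mb$ and $|Nv|\le|\mathcal Mv|$. Define

$$\phi=\mathcal M^{-1}(y\wedge My),\qquad\tilde v=y\wedge\dot y-\dot\phi .$$

The function $\phi$ is Lipschitz and $\phi(0)=0$. In an eigenbasis, $\phi_{ij}=y_iy_j(\rho_j-\rho_i)/(\rho_i+\rho_j)$, so $|\phi|\le|y|^2$. By (2.9), $\|\dot\phi\|_*\le C\varepsilon\sqrt\gamma$. Differentiating $\mathcal M\phi=y\wedge My$, we get

$$\mathcal M\tilde v=2My\wedge\dot y-y\wedge\dot My+\dot{\mathcal M}\phi=O\big(\varepsilon|My|+|y|^2\big). \tag{3.6}$$

This proves the first estimate in (3.3).

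*Step 5.* Put $\Phi=(0,\phi)$ and $\tilde q=(y,\tilde v)=q-\dot\Phi$. By Lemma 2.2 b),

$$\mathcal Q(\omega)-\mathcal Q(\tilde\omega)=\mathcal Q(\omega+\tilde\omega,\omega-\tilde\omega)=\int(S\Phi,q+\tilde q)\,dt+O(\varepsilon\gamma).$$

Equip $\mathbb V$ with the operator $\mathbf M(y,v)=(My,\mathcal Mv)$. By (3.2), Lemma 3.2 applies to the skew-symmetric form $(Sq_1,q_2)$. It provides a bilinear form $\Xi=\Theta_1$, bounded together with $\dot\Xi$, such that

$$(Sq_1,q_2)=\Xi(q_1,q_2)-\Xi(q_2,q_1),\qquad|\Xi(q_1,q_2)|\le C|\mathbf Mq_1|\,|q_2|. \tag{3.7}$$

Since $q+\tilde q=2q-\dot\Phi=2\tilde q+\dot\Phi$, we obtain

$$(S\Phi,q+\tilde q)=2\Xi(\Phi,q)-2\Xi(\tilde q,\Phi)-\frac d{dt}\Xi(\Phi,\Phi)+\dot\Xi(\Phi,\Phi).$$

Here $|\mathbf M\Phi|\le2|y||My|$, $|q|\le C|y|$ and $|\Phi|\le|y|^2$. By (3.6), $|\mathbf M\tilde q|\le C(|My|+|y|^2)$. So (3.4) shows that the integral of the right side is $O(\varepsilon\gamma)$. □

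## 4. Proof of Theorem 1.1

### 4.1. Sufficiency

Assume (1.6), and (1.7) with $c>0$. By Lemmas 2.1 and 3.1, Proposition 3.3 applies. Take a process $w$ with small $\varepsilon=\|w-\hat w\|$, and put $\gamma=\gamma(w)$. It suffices to treat the case $\sigma(w)\le\gamma$.

Note that $\sqrt\gamma\le C\varepsilon$. By (2.7), (2.9) and (3.3),

$$|\bar e(\tilde\omega)-e|+|e|^2+\sigma(w)\le C\varepsilon\sqrt\gamma .$$

Hence $\tilde\omega$ violates the relations defining $\mathcal K$ by at most $C\varepsilon\sqrt\gamma$. Hoffman's lemma gives $\omega^\dagger\in\mathcal K$ with $\|\omega^\dagger-\tilde\omega\|\le C\varepsilon\sqrt\gamma$. Then

$$\gamma(\omega^\dagger)=(1+O(\varepsilon))\gamma,\qquad\|Nv^\dagger\|_2\le C\varepsilon\sqrt\gamma.$$

Using (3.3), Lemma 2.2 a) and (3.1), we get

$$2l(w)=\mathcal Q(\omega^\dagger)+O(\varepsilon\gamma)=\Omega_\kappa(\omega^\dagger)+O(\varepsilon\gamma)\ge(c-C\varepsilon)\gamma .$$

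Since $l(w)\le C\sigma(w)$, assertion b) is proved.

### 4.2. Correction of the constraints

We prove a) and c) together. So let $\Lambda=\{\lambda\}$, and let $\hat w$ be a weak minimum.

**Lemma 4.1.** *There are $\varepsilon_0>0$ and $c\ge0$, with $c>0$ if (1.8) holds, having the following property. For every process $w$ with $\|w-\hat w\|\le2\varepsilon_0$ and every $\bar\omega\in\mathcal K$, there is a process $w'$ such that*

$$\|w'-w\|\le C\big(|e(w)-\bar e(\bar\omega)|+|e(w)|^2\big),\qquad2l(w')\ge c\,\gamma(w').$$

*Proof.* Some $\alpha_k$ is positive, since otherwise $-\lambda\in\Lambda$. Fix such a $k$, taking $k=0$ if possible. Consider the system

$$\eta=0,\qquad\varphi_i=0\ \ (\alpha_i>0,\ i\ne k),\qquad\varphi_i\le0\ \ (\alpha_i=0). \tag{4.1}$$

Suppose a nontrivial combination of its gradients vanishes at $\hat w$, with coefficients $\lambda'$ that are nonnegative at the inequalities. Then, for small $s>0$, the normalization of $\lambda+s\lambda'$ is a second element of $\Lambda$. This is impossible, so Robinson's theorem (see Appendix) applies to (4.1).

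On the solutions of (4.1) we have $l=\alpha_k\varphi_k$. Moreover, $\varphi_k\ge0$ on those near $\hat w$. For $k=0$ this is the weak minimality. For $k\ne0$, the inequality $\varphi_0\le0$ belongs to (4.1). By Robinson's theorem, a solution with $\varphi_k<0$ could be moved slightly to a solution with $\varphi_k<0$ and $\varphi_0<0$, contradicting minimality. Thus $l=\alpha_k\sigma$ on these solutions, and so $2l\ge c\gamma$ there, with $c$ as stated.

Finally, $\psi B=0$ implies $l'\bar e=0$ on $\mathcal H$. Hence, for $\bar\omega\in\mathcal K$, the vector $\bar e(\bar\omega)$ satisfies the linearization of (4.1). The residual of $w$ in (4.1) is therefore at most $C(|e-\bar e|+|e|^2)$, and Robinson's theorem provides $w'$. □

We take $\varepsilon_0$ so small that Section 2 applies to all these $w$ and $w'$.

### 4.3. Necessity of the quadratic condition

We show that $\Omega_\kappa\ge c\gamma$ on $\mathcal K$ with $\kappa=(2r/\varepsilon_0)^2$. Assumption (L) is not used here.

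First, for every $v\in so(r)$ we construct a periodic Lipschitz curve $\zeta(\tau)$ in $\mathbb R^r$ that changes sign under a shift by half a period and satisfies

$$\zeta(0)=0,\qquad|\zeta'|\le\varepsilon_0,\qquad\operatorname{mean}(\zeta\wedge\zeta')=v,\qquad|N(t)\zeta(\tau)|^2\le\kappa|N(t)v|^2\quad\text{for all }t,\tau. \tag{4.2}$$

For $v=0$ take $\zeta=0$. Otherwise write $v=\sum_{k=1}^m\mu_k\,a_k\wedge b_k$, where $\mu_k>0$, $2m\le r$, and the vectors $a_k,b_k$ are orthonormal. For large $L$ we can choose $c_k\in[\varepsilon_0/2,\varepsilon_0]$ so that all the numbers $Lc_k^2/(2\pi m\mu_k)$ are integers.

On $[(k-1)L,kL]$, let $\zeta$ start from the origin and run with speed $c_k$, in the positive direction, round a circle of radius $m\mu_k/c_k$ in the plane $(a_k,b_k)$. It makes a whole number of turns, and the mean of $\zeta\wedge\zeta'$ over this interval is $m\mu_k\,a_k\wedge b_k$. Continue by $\zeta(\tau+mL)=-\zeta(\tau)$. The last inequality in (4.2) holds because $|\zeta|\le2r\mu_k/\varepsilon_0$ on the $k$-th interval, while $|Nv|^2=\sum\mu_k^2(|Na_k|^2+|Nb_k|^2)$.

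By density (see Appendix), it suffices to consider $\bar\omega=(\xi_0,h,\bar y,\bar v)\in\mathcal K$ such that $\bar y$ is smooth, $\bar y(0)=0$, $h=\bar y(T)$, and $\bar v$ is a step function. On each interval of constancy $[t_j,t_{j+1}]$ take the corresponding curve $\zeta$. For small $s>0$, put $\zeta_s(t)=\zeta((t-t_j)/s)$ on as many full periods as fit into the interval, and $\zeta_s=0$ on the rest. Let $w_s$ be the process with

$$x(0)=\hat x(0)+s\xi_0,\qquad y=s(\bar y+\zeta_s).$$

Then $\|w_s-\hat w\|\le2\varepsilon_0$ for small $s$. For $w_s$, and for any processes at distance $o(s)$ from $w_s$, we have uniformly

$$y/s=\bar y+\zeta_s+o(1),\qquad v/s=(\bar y+\zeta_s)\wedge s\dot\zeta_s+o(1).$$

A polynomial in $(\zeta_s,s\dot\zeta_s)$ converges weakly-* in $L_\infty$ to its mean over a period, and the mean of an odd polynomial is zero. So $q/s$ is bounded and converges weakly-* to $(\bar y,\bar v)$. By (2.2), $\xi/s\to\bar\xi$ uniformly, and $e/s\to\bar e(\bar\omega)$.

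Lemma 4.1, applied to $w_s$ and $s\bar\omega$, now gives processes $w_s'$ with $\|w_s'-w_s\|=o(s)$ and $2l(w_s')\ge c\gamma(w'_s)$.

We pass to the limit in (2.3). Since $\xi,q,e=O(s)$, only the quadratic terms matter. The weak limit of $s^{-2}E(y,v)$ is the mean of $E(\bar y,\zeta,\zeta')+E(\zeta,\bar y,\zeta')$, with $t$ frozen. The first mean is $E(\bar y,\bar v)$. Integration by parts over a period and (2.5) give the second:

$$\operatorname{mean}E(\zeta,\bar y,\zeta')=\tfrac12\operatorname{mean}\big(E(\zeta,\bar y,\zeta')-E(\zeta',\bar y,\zeta)\big)=\tfrac12E(\bar y,\bar v).$$

Thus the term $\frac43E$ in (2.4) produces exactly $2E(\bar y,\bar v)$. Put $\Pi=\int\operatorname{mean}|N(t)\zeta|^2dt$. Then

$$2s^{-2}l(w_s')\to\mathcal Q(\bar\omega)+2\int E(\bar y,\bar v)\,dt+\Pi,\qquad s^{-2}\gamma(w_s')\to\gamma(\bar\omega)+\Pi .$$

By (4.2), $0\le\Pi\le\kappa\|N\bar v\|_2^2$. Hence $\Omega_\kappa(\bar\omega)\ge c\gamma(\bar\omega)$, and (1.7) follows from Lemma 2.1.

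### 4.4. Necessity of the pointwise condition

By Lemma 3.1, we may now use (3.1) and (3.2). Fix $\phi_1,\phi_2\in C_0^\infty(0,1)$ with $|\phi_1'|+|\phi_2'|\le\varepsilon_0$ and

$$\int_0^1\phi_1=\int_0^1\phi_2=\int_0^1\phi_1\phi_2'=0,\qquad\int_0^1\phi_1^3\ne0,\qquad\int_0^1\phi_1^3\phi_2'\ne0 .$$

Once $\phi_1$ is chosen, $\phi_2$ exists because $1,\phi_1',\phi_1^2\phi_1'$ are linearly independent.

Take $t_*$ and $|a|,|b|\le1$, and put $\rho=|N(t_*)a|+|N(t_*)b|$. Let $\delta=\min(\rho,T)$; if $\rho=0$, let $\delta\in(0,T]$ be arbitrary. Choose an interval $\Delta=[t_1,t_1+\delta]\subset[0,T]$ containing $t_*$. Consider the process $w$ with $x(0)=\hat x(0)$ and

$$y(t)=\delta\,\chi\big((t-t_1)/\delta\big),\qquad\chi=\phi_1a+\phi_2b .$$

Both $y$ and $v=y\wedge\dot y$ have zero integral, so $\Phi(t)=\int_0^tq$ is supported in $\Delta$. By (L), $|Na|+|Nb|\le C\delta$ on $\Delta$. Consequently,

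$$|q|\le C\delta,\qquad|\Phi|+|Nq|\le C\delta^2,\qquad|N\Phi|\le C\delta^3,\qquad\gamma_0(w)\le C\delta^5 .$$

By Lemma 2.2 b), (3.1) and (3.2), both $\mathcal Q(\omega)$ and $\int E(y,v)\,dt$ are $O(\delta^5)$. Freezing the coefficients of (2.10) at $t_*$, we get

$$2l(w)=\delta^4\big(\tfrac13I_3+\tfrac14I_4\big)+O(\delta^5),\qquad I_3=\int_0^1\Gamma_3(\chi)\,d\tau,\quad I_4=\int_0^1\Gamma_4(\chi,\chi')\,d\tau. \tag{4.3}$$

Next we correct the constraints. We have $\|\xi\|_\infty\le C\|q\|_1\le C\delta^2$. By (2.8), $|\bar\xi(T)|\le C\|\Phi\|_1\le C\delta^3$. By (2.2), $\|\xi-\bar\xi\|_\infty\le C\delta^3$. Thus $|e|\le C\delta^3$.

Lemma 4.1 with $\bar\omega=0$ gives $w'$ with $\|w'-w\|\le C\delta^3$ and $l(w')\ge0$. In passing from $w$ to $w'$, the variables $\xi,q,e$ change by $O(\delta^3)$ uniformly. Since $\ell$ and $G$ vanish to second order, (2.3) yields

$$|l(w')-l(w)|\le C\delta^3\big(|e|+\|\xi\|_1+\|q\|_1+\delta^3\big)\le C\delta^5 .$$

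So $\frac13I_3+\frac14I_4\ge-C\delta$.

The same argument applies to $-\chi(\tau)$ and to $\pm\chi(1-\tau)$. These substitutions change the signs of $I_3$ and $I_4$ independently. Hence $|I_3|+|I_4|\le C\delta$. This remains true, with the same $\delta$, if $b$ is replaced by $sb$ with $|s|\le1$.

For $s=0$ we obtain $|\Gamma_3(a)|\le C\delta$. Further, $I_4$ is a polynomial in $s$ of degree at most four, so its coefficients are $O(\delta)$. Let $\Theta$ be the 4-linear form of Step 2 above. Since $\Gamma_4(a,a)\equiv0$, we have $3\Theta(a,a,b,a)=-\Gamma_4(a,b)$. The coefficient of $s$ is therefore

$$\Gamma_4(a,b)\int_0^1\big(\phi_1^3\phi_2'-\phi_1^2\phi_1'\phi_2\big)d\tau=\tfrac43\,\Gamma_4(a,b)\int_0^1\phi_1^3\phi_2'\,d\tau .$$

So $|\Gamma_4(a,b)|\le C\delta$, and (1.6) follows. Theorem 1.1 is proved. □

## 5. Two Special Cases

### 5.1. Commuting control fields

Suppose $[X_a,X_b]\equiv0$. This is so for every scalar control, and whenever $F$ does not depend on $x$. Then $z=0$ in (1.5), and the extended problem is not needed.

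**Theorem 5.1.** *Let the control fields commute, and let $\lambda\in\Lambda$ have $R\ge0$. Then Theorem 1.1 holds without assumption (L) if (1.7) is replaced by $\Omega\ge c\gamma$ on $K$, and (1.6) is replaced by*

$$|\langle\mathrm{ad}_a^3Y\rangle|\le C\big(|Na|+|(\dot Ra,a)|\big)\qquad\text{for all }t\text{ and }|a|=1. \tag{5.1}$$

*If (L) does hold, then in assertion b) it suffices to require $\Omega\ge c\gamma_0$ on $K$ instead of $\Omega\ge c\gamma$.*

*Proof.* Now $Z,D,E,\Gamma_4$ vanish, and $v$ enters $\Omega_\kappa$ only through the penalty. So (1.7) means that $\Omega\ge c\gamma$ on $K$. Its necessity was proved in Section 4.3 without (L).

To obtain (5.1), repeat Section 4.4 with $b=0$ and arbitrary $\delta\in(0,T]$. Here $(S\Phi,q)=0$, because $\Phi$ and $q$ are collinear. Keeping the term $\int(Ry,y)\,dt$, we get at $t_*$

$$|\Gamma_3(a)|\le C\Big(\delta+\delta^{-1}\max_\Delta(Ra,a)\Big)\le C\Big(\delta+\delta^{-1}|Na|^2+|(\dot Ra,a)|\Big).$$

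Take $\delta=\min(|Na|,T)$, or let $\delta\to0$ if $Na=0$.

For sufficiency, put $d(t)=\min(t,T-t)$. Since $R\ge0$, Taylor's formula gives $|(\dot Ra,a)|\le|Na|^2/s+Cs$ for $0<s\le d(t)$ and $|a|=1$. Hence (5.1) implies

$$|\Gamma_3(y)|\le C\big(|Ny|\,|y|^2+|Ny|^2|y|/d\big).$$

Since $|y|\le|h|+\varepsilon d$, at each $t$ either $|y|\le2\varepsilon d$ or $|y|\le2|h|$. In the second case we use $|\Gamma_3(y)|\le C|h|^3$ instead. By (2.9), $\int\Gamma_3(y)\,dt=O(\varepsilon\gamma)$. So (3.3) holds with $\tilde v=0$, and Section 4.1 applies.

Finally, assume (L) and $\Omega\ge c\gamma_0$ on $K$. Then (3.2) and (3.7) hold. For $\Phi=(p,0)$,

$$(S\Phi,\dot\Phi)=\frac d{dt}\Xi(\Phi,\Phi)-\dot\Xi(\Phi,\Phi)-2\Xi(\dot\Phi,\Phi).$$

Using Lemma 2.2 b) and letting $\nu\to0$, we find $\Omega\ge\|Ny\|_2^2-C\sqrt{\gamma_0}\,\|Ny\|_2-C\gamma_0$. Hence $\gamma\le C(\Omega+\gamma_0)\le C\,\Omega$ on $K$. □

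The last estimate is akin to the lower bounds for systems of ordinary differential operators in [19].

### 5.2. Rigidity

Consider the system (1.2) with the constraints $\eta=0$ only. Call $\hat w$ *rigid* if it is isolated among the admissible processes in the norm $\|\cdot\|$. The classical sufficient conditions for rigidity require $R>0$, see [5]. We put $\varphi_0=0$ and use multipliers of the form $(0,\beta)$.

**Corollary 5.2.** *a) If some $\beta\neq0$ is a multiplier satisfying (1.3), (L), (1.6), and (1.7) with $c>0$, then $\hat w$ is rigid.*

*b) Let $\hat w$ be rigid, and let the multipliers $\beta$ form a line. Then one of the two normalized multipliers satisfies (1.3), and (1.7) with $c=0$. If it satisfies (L), it also satisfies (1.6).*

*Proof.* Assertion a) is (1.8), since $\sigma=|\eta|$.

For b), choose $j$ with $\beta_j\ne0$. The constraints $\eta_i=0$, $i\ne j$, are regular and define an infinite-dimensional manifold. A small punctured chart neighborhood of $\hat w$ in it is connected, and $\beta\eta$ does not vanish there. So $\hat w$ minimizes $\beta\eta$ or $-\beta\eta$ locally on this manifold. This minimization problem has a unique multiplier, so (1.3) holds and Sections 4.3 and 4.4 apply. □

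## 6. On the Uniqueness of the Multiplier

When $\Lambda$ is not a singleton, a weak minimum still provides multipliers satisfying the Goh conditions [1, Section 3]. Condition (1.6) behaves differently.

**Example 3.** On $[-1,1]$ let $\dot y=u$, $\dot p=y$, $y(\pm1)=p(\pm1)=0$. Put $\Delta_k=[4^{-k},2\cdot4^{-k}]$ for $k\ge1$. Given numbers $m_k>0$, let $c_k$ be $m_k$ times a fixed bump function of height one supported in $\Delta_k$. Let $\rho\ge0$ be a function equal to $m_k/k$ on $\Delta_k$. Minimize $\max(J_1,J_2)$, where

$$J_i=\int_{-1}^1\Big(\rho^2y^2+p^2+\sum_{k\equiv i\ (\mathrm{mod}\ 2)}c_k\,y^3\Big)dt .$$

If $m_k\to0$ fast enough, all coefficients can be taken smooth. This is a Problem A: minimize a constant state variable $s$ subject to $J_1\le s$ and $J_2\le s$.

Let $\|u\|_\infty\le1$, so that $|y|\le1$. Call an index $k$ *large* if $\max_{\Delta_k}|y|\ge m_k/(4k^2)$. If $k$ is not large, then $|c_ky^3|\le\frac14\rho^2y^2$. If $k$ is large, then $\int_{\Delta_k}\rho^2y^2dt\ge\theta_k$, where $\theta_k>0$ depends only on $k$ and $m_k$. Choose the numbers $m_k$ successively so that $\sum_{j>k}m_j\le\theta_k/4$ for all $k$.

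Take $i$ of parity opposite to that of the first large index, or any $i$ if no index is large. Then

$$J_i\ge\int_{-1}^1\big(\tfrac12\rho^2y^2+p^2\big)dt .$$

So zero is a strict weak minimum. Every multiplier gives the constraints weights $\alpha_1,\alpha_2\ge0$, which we may scale to have sum one. Then $R=2\rho^2$, and (1.3) and (L) hold. However, if $\alpha_i>0$ and $k\equiv i \pmod 2$, the maximum of $|\Gamma_3(1)|/\rho$ on $\Delta_k$ is $6\alpha_ik$. Thus (1.6) fails for every multiplier, and the assumption $\Lambda=\{\lambda\}$ cannot be omitted from Theorem 1.1 a).

## 7. Appendix

The following known results were used. In the first two, $\mathcal K$ is a cone in a Banach space, given by finitely many continuous linear inequalities and equalities.

**1. Hoffman's lemma** (see [1, Appendix]). The distance from a point to $\mathcal K$ is at most a constant times the sum of the violations of these relations.

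**2. Density lemma** [1, Lemma 2.3]. The intersection of $\mathcal K$ with a dense linear subspace is dense in $\mathcal K$. We apply it to the subspace of $\mathcal H$ on which $y$ is smooth, $y(0)=0$, $h=y(T)$, and $v$ is a step function.

**3. Robinson's theorem** [20]. Consider finitely many $C^1$ equalities and inequalities on a Banach space, all active at a given solution. Suppose that no nontrivial combination of their gradients, with nonnegative coefficients at the inequalities, vanishes there. Then, near this solution, the distance to the solution set is at most a constant times the residual. The estimate is uniform under small changes of the right sides.

**4. Square roots** [21, Theorem 5.2.3]. A positive semidefinite $C^2$ matrix function on $\mathbb R$ with bounded second derivative has a Lipschitz square root. Multiplying by the square of a cut-off function gives the local statement on any open interval.
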